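\documentclass{amsart}
\usepackage{amssymb}
\usepackage{bbm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\title[A Localization Threshold for QSD Community Detection]{A Localization Threshold for Quasi-Stationary Community Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\Ex}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\Ind}[1]{\mathbbm{1}_{#1}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\eps}{\varepsilon}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\db}{\bar{d}}
\DeclareMathOperator{\sgn}{Sgn}

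\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{abstract}
Fraiman and Nisenzon classify the nodes of a partially labeled stochastic block model by comparing two quasi-stationary distributions. Combined with a vote of the revealed neighbors, their score has the optimal error exponent when the mean degree exceeds $2\log n$. We determine how far the degree can be lowered. We consider two balanced communities with edge probabilities $a\log n/n>b\log n/n>0$, walks on the largest component, and a fixed revealed fraction $\delta$ outside an explicit discrete set. For an explicit integer $k=k(a/b,\delta)\geq 2$, their estimator has the optimal exponent if and only if $k(a+b)\geq 2+(\sqrt a-\sqrt b)^2$. Otherwise no deterministic weighting of the two scores is optimal, and we compute the best exponent that one can reach. When $k(a+b)\leq 2$, the quasi-stationary distributions localize and the estimator misclassifies almost every node. In that case no weights, even if chosen with knowledge of the truth, improve on the exponent of voting alone. Since $k$ is nonincreasing in $\delta$, revealing more labels can cause this failure. Regularizing the degrees restores the optimal exponent.
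\end{abstract}

\maketitle

\section{Introduction}
%========================================
In semi-supervised community detection, one observes a network together with the communities of some of its nodes, and must label the others. The usual test case is the stochastic block model (SBM) of Holland, Laskey, and Leinhardt~\cite{Holland}. We take two communities of size $n/2$, with edge probabilities $p=a\log n/n$ inside and $q=b\log n/n$ across, where $a>b>0$. A fixed fraction $\delta$ of each community is revealed. The optimal expected fraction of errors is then $n^{-J+o(1)}$, where $J=(\sqrt a-\sqrt b)^2/2$~\cite{FN,ZZ}.

Fraiman and Nisenzon~\cite{FN} proposed a classifier based on absorbed random walks. For each community, a walk is killed on the revealed nodes of that community. Its quasi-stationary distribution (QSD) is the principal left eigenvector of the killed transition matrix~\cite{DS}. The difference of the two QSDs gives a score $Q$, which is combined linearly with the vote $S$ of the revealed neighbors. For $a+b>4$, they show that one such combination, the mixed estimator, has error at most $n^{-J+o(1)}+o(n^{-1})$.

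Their assumption keeps every degree of order $\log n$, and one may ask whether the method needs it. Nodes of small degree form a fraction $n^{-(a+b)/2+o(1)}$ of the graph. This is far less than $n^{-J}$, so misclassifying all of them would cost nothing. However, a QSD describes a walk conditioned to survive, and a single place where survival is easy can change the whole distribution.

In this paper, we find the degree at which this happens and the effect on every linear combination of $Q$ and $S$. In the bulk of the graph, the walk survives each step with a probability $\lambda_1<1$ that depends on $a/b$ and $\delta$. On an unrevealed pendant path with $k$ nodes, it survives at rate $\cos(\pi/2k)$. The shortest path that beats the bulk determines the threshold.

\subsection{Related results}
%========================================
Abb\'e, Bandeira, and Hall~\cite{ABH} and Mossel, Neeman, and Sly~\cite{MNS} located the exact recovery threshold at $J=1$, and Zhang and Zhou~\cite{ZZ} found the minimax error exponent. Abb\'e, Fan, Wang, and Zhong~\cite{AFWZ} proved that the second adjacency eigenvector attains this exponent whenever $J\leq 1$, including below connectivity. Deng, Ling, and Strohmer~\cite{DLS} treated exact recovery with Laplacians. Our entrywise bound uses the leave-one-out method of \cite{AFWZ,DLS}, as does \cite{FN}. Zhang~\cite{Zhang} proved matching upper and lower exponents for adjacency spectral clustering. For QSD classifiers, we know of no published results beyond \cite{FN}, whose only lower bound is the general minimax bound.

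The influence of long paths on random walks in sparse random graphs is well known from the mixing time results of Fountoulakis and Reed~\cite{FR} and Benjamini, Kozma, and Wormald~\cite{BKW}. Hoffman, Kahle, and Paquette~\cite{HKP} showed that the giant component of an Erd\H{o}s--R\'enyi graph has normalized spectral gap $1-o(1)$ down to mean degree about $\frac12\log n$. The closest precedent for our threshold is the work of Ducatez and Rivier~\cite{DR}. For mean degree between $\log n/(t+1)$ and $\log n/t$, they show that the spectral gap of the unnormalized Laplacian tends to $2-2\cos(\pi/(2t+1))$, and that it comes from small trees attached by one edge. Our eigenvalue analysis follows the same picture for the killed walk.

Dangling trees are a recognized obstacle to normalized spectral clustering, see Zhang and Rohe~\cite{ZR} and Abb\'e, Boix-Adser\`a, Ralli, and Sandon~\cite{ABRS}. The standard remedy is degree regularization~\cite{CCT,QR}. The attraction of a surviving walk to rare regions without obstacles is also classical, see Sznitman~\cite{Sznitman}.

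\subsection{Our contributions}
%========================================
We run the walks on the largest component, as in the experiments of \cite{FN}. Let $k$ be the least positive integer with $\cos(\pi/2k)>\lambda_1$, and let $\Delta=k(a+b)/2-1$. We exclude the discrete set of $\delta$ for which $\lambda_1$ equals one of the numbers $\cos(\pi/2j)$. Table~\ref{tab:phases} gives the exponents of the expected error in all other cases.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}
\hline
Regime & Mixed estimator & Best deterministic weights\\
\hline
$\Delta\geq J$ & $J$ & $J$\\
$0<\Delta<J$ & $\Delta$ & $\max\{\Delta,\delta J\}$\\
$\Delta\leq 0$ & $0$, and the error tends to $1$ & $\delta J$\\
\hline
\end{tabular}
\caption{Error exponents. Voting alone has exponent $\delta J$.}
\label{tab:phases}
\end{table}

The first row extends the main theorem of \cite{FN} to its full range and removes the additive $o(n^{-1})$. The other two rows show that tuning the weights cannot extend that range.

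The main difficulty is the lower bound for arbitrary weights. Localization alone does not imply it, because a large weight could amplify the small tails of the QSDs, and those tails might still separate the communities. We rule this out by studying level sets. At a suitable level, many nodes receive a large contribution to one QSD from a single revealed neighbor, at which the other QSD vanishes. The sign of $Q$ at these nodes is the label of that neighbor, whatever their own community.

Section~\ref{sec:main} states the theorems and derives them from the lemmas, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:discussion} gives examples and lists what remains open.

\section{Main Results}\label{sec:main}
%========================================
\subsection{Setup and Notation}
%========================================
Fix $a>b>0$ and $\delta\in(0,1)$. Constants may depend on these parameters, and $n$ is even and large. All $o(\cdot)$ and $O(\cdot)$ bounds are deterministic and uniform over nodes. ``With high probability'' means with probability $1-o(1)$.

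\begin{definition}[Partially labeled balanced SBM]
A map $\sigma:\V\to\{-1,1\}$ splits $\V=[n]$ into communities $\C_+,\C_-$ of size $n/2$. Each $\C_i$ has a fixed revealed subset $\R_i$ of size $\lfloor\delta n/2\rfloor$. We write $\U_i=\C_i\setminus\R_i$, $\U=\U_+\cup\U_-$, and $\V_i=\V\setminus\R_i$. In the graph $G$, distinct nodes are joined independently, with probability $p=a\log n/n$ if they are in the same community and $q=b\log n/n$ otherwise.
\end{definition}

The rounding changes mean-field identities by a factor $1+O(1/n)$, and we suppress it. Let $A$ be the adjacency matrix, $d(v)$ the degree of $v$, and $D$ the diagonal degree matrix. Put $\bar A(u,v)=p$ if $\sigma(u)=\sigma(v)$ and $\bar A(u,v)=q$ otherwise. The rows of $\bar A$ sum to $\db=c\log n$, where $c=(a+b)/2$. We write $\lambda(\cdot)$ for the largest eigenvalue.

\begin{definition}[Quasi-stationary distributions]
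Let $\Gamma$ be the largest component of $G$, and let $P_i$ be the restriction of $D^{-1}A$ to $\Omega_i=\Gamma\setminus\R_i$. The QSD $\mu_i$ is a probability vector on $\Omega_i$ with $\mu_iP_i=\lambda(P_i)\mu_i$, extended by zero to $\V$. If $\Gamma$ or $\mu_i$ is not unique, any choice is allowed.
\end{definition}

\begin{definition}[Mean-field eigenvector]
The matrix $\bar P_i=\bar A|_{\V_i,\V_i}/\db$ has rank two. Its nonzero eigenvalues $\lambda_1>\lambda_2>0$ are those of
\[
\frac{1}{a+b}\begin{bmatrix}a(1-\delta)&b\\ b(1-\delta)&a\end{bmatrix}.
\]
Its principal eigenvector is $\phi_i=\Ind{\U_i}+\rho\Ind{\C_{-i}}$, and
\[
\rho=\frac{a\delta+\sqrt{a^2\delta^2+4(1-\delta)b^2}}{2b}>1,
\qquad
\lambda_1=\frac{a(1-\delta)+b\rho}{a+b}<1.
\]
We set $w_n=\lambda_1\db\norm{\phi_i}_1$, which is of order $n\log n$.
\end{definition}

\begin{definition}[The QSD class]
For $u\in\U$ let
\[
Q(u)=\mu_-(u)-\mu_+(u),\qquad S(u)=\sum_{v\in\R_+}A(u,v)-\sum_{v\in\R_-}A(u,v).
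\]
For real $w,s$ let $\hat\sigma_{w,s}=\sgn(wQ+sS)$, with $\sgn(0)=1$. The QSD, voting, and mixed estimators of \cite{FN} are\footnote{In the notation of \cite{FN}, $w_n=\bar c\gamma n\log n$ with $\bar c=\norm{\bar A_i\bar\pi_i}_1/(\sqrt n\log n)$. This is the normalization used in their proofs. The closed form printed there for $\bar c$ equals $\bar c\gamma$.}
\[
\hat\sigma_Q=\hat\sigma_{w_n,0},\qquad \hat\sigma_S=\hat\sigma_{0,1},\qquad \hat\sigma_M=\hat\sigma_{w_n,-1}.
\]
The error rate $r(\hat\sigma)$ is the fraction of $u\in\U$ with $\hat\sigma(u)\neq\sigma(u)$.
\end{definition}

\begin{definition}[Exponents]
Let $J=(\sqrt a-\sqrt b)^2/2$, and note that $J<c$. As in \cite{FN}, let
\[
I(\alpha,\beta)=\frac12\sup_{\theta\geq0}\left\{a+b-(1-\delta)(ae^{-\theta\alpha}+be^{\theta\alpha})-\delta(ae^{-\theta\beta}+be^{\theta\beta})\right\}.
\]
The \emph{trap length} and \emph{trap exponent} are
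\[
k=\min\left\{j\geq1:\cos\frac{\pi}{2j}>\lambda_1\right\}\geq2,\qquad \Delta=kc-1,
\]
and $\Delta_+=\max\{\Delta,0\}$. We call $\delta$ \emph{regular} if $\cos(\pi/(2k-2))<\lambda_1$.
\end{definition}

By the Perron--Frobenius theorem, $\lambda_1$ is strictly decreasing in $\delta$. Hence $k$ is nonincreasing in $\delta$, and for fixed $a/b$ the values of $\delta$ that are not regular form a sequence tending to zero.

\subsection{The localization threshold}
%========================================
The sign of $\Delta$ decides whether the QSDs resemble their mean-field versions.

\begin{theorem}\label{th:localization}
Let $\delta$ be regular.
\begin{enumerate}[label=(\roman*)]
\item If $\Delta>0$, there is an event $\cE$ of probability at least $1-n^{-\min\{\Delta,3c\}+o(1)}$ on which all degrees are $O(\log n)$ and, for both $i$,
\begin{equation}\label{eq:entrywise}
\max_{u\in\V_i}|w_n\mu_i(u)-A\phi_i(u)|=o(\log n).
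\end{equation}
In particular, $\norm{\mu_i}_\infty=O(1/n)$ on $\cE$.
\item If $\Delta\leq0$, then with high probability there is a set of at most $n^{1-c+o(1)}$ nodes outside which $\mu_+$ and $\mu_-$ have total mass $o(1/\log n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Lemma~\ref{lem:entrywise}, with the probability bounds of Lemmas~\ref{lem:good} and~\ref{lem:counts}. For (ii), Lemmas~\ref{lem:good} and~\ref{lem:counts} show that, with high probability, Lemma~\ref{lem:decay} applies and at most $n^{1-c+o(1)}$ nodes have degree at most $(\log n)^{2/3}$. Take all nodes within distance $\lfloor\sqrt{\log n}\rfloor$ of these. As degrees are $O(\log n)$, this enlarges the set by a factor $n^{o(1)}$. By Lemma~\ref{lem:decay}, the remaining mass is exponentially small in $\sqrt{\log n}$.
\end{proof}

\subsection{Performance of the QSD and mixed methods}
%========================================
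The mixed estimator gives the vote a negative weight, because the mean-field score overcounts revealed neighbors. After localization, this correction is all that remains at most nodes.

\begin{theorem}\label{th:rates}
For all $a>b>0$ and regular $\delta$,
\[
\Ex{r(\hat\sigma_Q)}=n^{-\min\{I(\rho-1,\rho),\,\Delta_+\}+o(1)},
\qquad
\Ex{r(\hat\sigma_M)}=n^{-\min\{J,\,\Delta_+\}+o(1)}.
\]
If $\Delta\leq0$, then $r(\hat\sigma_M)\to1$ in probability.
\end{theorem}

\begin{proof}
Suppose first that $\Delta>0$. Let $S_\U(u)=\sum_{v\in\U_+}A(u,v)-\sum_{v\in\U_-}A(u,v)$. On $\cE$, we have
\begin{equation}\label{eq:linear}
w_nQ(u)=(\rho-1)S_\U(u)+\rho S(u)+o(\log n)\qquad\text{for all }u\in\U.
\end{equation}
Put $I=I(\rho-1,\rho)$ for $\hat\sigma_Q$ and $I=I(\rho-1,\rho-1)=J$ for $\hat\sigma_M$. By \eqref{eq:linear} and Lemma~\ref{lem:binomial}, the expected error differs from a quantity $n^{-I+o(1)}$ by at most $1-\Prob{\cE}$. Since $I\leq J<3c$, this gives the upper bound, and also the lower bound when $I<\Delta$. If $\Delta\leq I$, then Lemma~\ref{lem:weights}(i) gives an expected error of at least $n^{-\Delta-y+o(1)}$ for every small $y>0$.

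Now suppose that $\Delta\leq0$, so the upper bounds are trivial. By Theorem~\ref{th:localization}(ii), with high probability $w_n|Q|$ sums to $o(n)$ outside a set of $o(n)$ nodes. Hence $w_n|Q(u)|<1$ at all but $o(n)$ nodes. By Lemma~\ref{lem:binomial}, with high probability $\sigma(u)S(u)\geq1$ at all but $o(n)$ unrevealed nodes. The mixed estimator is wrong wherever both inequalities hold, so $r(\hat\sigma_M)\to1$.

For $\hat\sigma_Q$, take $\omega$ from Lemma~\ref{lem:weights}(ii). If $\omega=0$, then $Q$ vanishes at all but $o(n)$ nodes and the error is $1/2+o(1)$. If $\omega>0$, we use $\hat\sigma_Q=\hat\sigma_{n/\omega,0}$ to get $r(\hat\sigma_Q)\geq n^{-y}$. Here $y>0$ is arbitrarily small.
\end{proof}

\subsection{Lower bound for the QSD class}
%========================================
We now optimize over all weights, which may depend on $n,a,b$, and $\delta$.

\begin{theorem}\label{th:class}
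For all $a>b>0$ and regular $\delta$,
\[
\inf_{w,s\in\mathbb{R}}\Ex{r(\hat\sigma_{w,s})}=n^{-\max\{\delta J,\,\min\{J,\Delta\}\}+o(1)}.
\]
If $\Delta\leq0$, the lower bound persists for weights chosen after seeing $G$ and $\sigma$: for every $\eps>0$, with high probability,
\[
\inf_{w,s\in\mathbb{R}}r(\hat\sigma_{w,s})\geq n^{-\delta J-\eps}.
\]
\end{theorem}

\begin{proof}
The upper bound is attained by $\hat\sigma_S$ or $\hat\sigma_M$, by Lemma~\ref{lem:binomial} and Theorem~\ref{th:rates}. For the lower bound we may assume $(w,s)\neq(0,0)$.

\emph{Case $\Delta>J$.} Take any sequence of weights. Rescale them so that
\[
\big((\rho-1)w/w_n,\ \rho w/w_n+s\big)
\]
is a unit vector, and pass to a subsequence along which it converges to $(\alpha,\beta)$. On $\cE$, \eqref{eq:linear} gives $wQ+sS=\alpha S_\U+\beta S+o(\log n)$. As $I(\alpha,\beta)\leq J<\min\{\Delta,3c\}$, Lemma~\ref{lem:binomial} gives an expected error of at least $n^{-J+o(1)}$.

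In the remaining cases $2c-1\leq\Delta\leq J<c$, so $\delta J<1$. Rescale the weights so that $s=\pm1$, or so that $s=0$ and $|w|\geq n$. The variables $S(u)$, $u\in\U$, are independent. By Lemma~\ref{lem:binomial} and Chebyshev's inequality, with high probability
\begin{equation}\label{eq:votes}
|\{u\in\U:s\,\sigma(u)S(u)\leq-1\}|\geq n^{1-\delta J-o(1)}\qquad\text{for both }s=\pm1.
\end{equation}
A node counted in \eqref{eq:votes} is misclassified unless $|wQ(u)|\geq1$.

\emph{Case $0<\Delta\leq J$.} Fix $0<x<y$ with $y$ small. If $|w|\geq n^{1-x}$, Lemma~\ref{lem:weights}(i) gives an expected error of at least $n^{-\Delta-y+o(1)}$. Otherwise $s=\pm1$, and $\norm{wQ}_\infty<1$ on $\cE$. Then \eqref{eq:votes} gives an expected error of at least $n^{-\delta J-o(1)}$. We let $y\to0$.

\emph{Case $\Delta\leq0$.} It suffices to prove the second statement. Fix $\delta J<x<y<\min\{J,\delta J+\eps\}$, and assume that \eqref{eq:votes} and the conclusion of Lemma~\ref{lem:weights}(ii) hold. Neither event depends on the weights. If $s=0$, then $r\geq n^{-y}$ as in the proof of Theorem~\ref{th:rates}. If $s=\pm1$ and $|w|\omega\geq n^{1-x}$, the lemma again gives $r\geq n^{-y}$. If $s=\pm1$ and $|w|\omega<n^{1-x}$, then $|wQ|\geq1$ on at most $2n^{1-x}+O(n^{1-J})$ nodes. This is negligible compared with \eqref{eq:votes}, so $r\geq n^{-\delta J-o(1)}$.
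\end{proof}

\begin{remark}
For regular $\delta$, some deterministic choice of weights attains the exponent $J$ if and only if $\hat\sigma_M$ does. This happens exactly when
\[
k(a+b)\geq2+(\sqrt a-\sqrt b)^2.
\]
Since $k\geq2$, the condition $\sqrt a+\sqrt b\geq\sqrt2$ is always sufficient.
\end{remark}

\subsection{Regularized walks}
%========================================
Killing the walk more often at nodes of small degree removes the obstruction. Let $\tau=(\log n)^{2/3}$. Following \cite{CCT,QR}, replace $P_i$ by the restriction of $(D+\tau\,\mathrm{Id})^{-1}A$ to all of $\V_i$. Let $\hat\sigma_M^\tau$ be the mixed estimator built from the resulting QSDs.

\begin{theorem}\label{th:regularized}
For all $a>b>0$ and $\delta\in(0,1)$, we have $\Ex{r(\hat\sigma_M^\tau)}=n^{-J+o(1)}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:regularized}, \eqref{eq:linear} holds for the regularized score with probability $1-O(n^{-3c})$. The result follows from Lemma~\ref{lem:binomial}, since $J<3c$.
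\end{proof}

\section{Proofs}\label{sec:proofs}
%========================================
\subsection{Survival on trees}
%========================================
Among attached trees of a given size, a pendant path holds the walk longest. This is a discrete form of an inequality of Nicaise~\cite{Nicaise}. We give a direct proof because we also need the test function.

\begin{lemma}\label{lem:tree}
Let $T$ be a set of $m$ nodes that induces a tree in some graph and has at least one edge leaving it. Let $P_T$ be the restriction of the transition matrix to $T$. There is a function $g:T\to[1,C_m]$, with $C_m$ depending only on $m$, such that $P_Tg\leq\cos(\pi/2m)\,g$. Hence $\lambda(P_T)\leq\cos(\pi/2m)$. Equality holds if $T$ is a path and its only leaving edge is at an endpoint.
\end{lemma}

\begin{proof}
Put $\varphi=\pi/2m$ and root $T$ at a node with a leaving edge. Let $m_v$ be the size of the subtree rooted at $v$, and let $e_v$ be the number of children of $v$. Set $g=1$ at the root. For a child $v'$ of $v$, set
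\[
\frac{g(v')}{g(v)}=\frac{\cos((m_{v'}-1)\varphi)}{\cos(m_{v'}\varphi)}=\cos\varphi+\sin\varphi\tan(m_{v'}\varphi).
\]
The value at the parent of $v$, divided by $g(v)$, is then $\cos\varphi-\sin\varphi\tan((m_v-1)\varphi)$. This expression is zero at the root, so for every $v\in T$,
\[
\sum_{v'\in T:\,v'\sim v}\frac{g(v')}{g(v)}=(e_v+1)\cos\varphi+\sin\varphi\Big(\sum_{v'\text{ child of }v}\tan(m_{v'}\varphi)-\tan((m_v-1)\varphi)\Big).
\]
The last bracket is nonpositive, since the $m_{v'}$ sum to $m_v-1$ and the tangent is superadditive on $[0,\pi/2)$. Also $d(v)\geq e_v+1$. For a pendant path both inequalities are equalities, so $g$ is a positive eigenvector.
\end{proof}

\subsection{Structure of the graph}
%========================================
Fix $\eps_0\in(0,1/2)$ so small that
\[
\lambda_*:=\frac{1+\eps_0}{1-\eps_0}\,\lambda_1<\cos\frac{\pi}{2k}.
\]

\begin{definition}[Typical nodes, low nodes, and small sets]
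The four sets $\U_\pm,\R_\pm$ are called \emph{groups}. A node $v$ is \emph{typical} if $|A\Ind{X}(v)-\bar A\Ind{X}(v)|\leq\eps_0\bar A\Ind{X}(v)$ for every group $X$. The set of atypical nodes is $\cB$. A node is \emph{low} if its degree is at most $\tau=(\log n)^{2/3}$, and $\cL\subset\cB$ is the set of low nodes. A set is \emph{small} if it has at most $n\exp(-(\log n)^{9/10})$ nodes.
\end{definition}

We use the following form of Theorem 5.2 of Lei and Rinaldo~\cite{LR}. If a graph has independent edges with probabilities at most $a\log n/n$, then for each $\ell>0$ there is a constant $C(a,\ell)$ such that $\norm{A-\mathbb{E}A}_2\leq C(a,\ell)\sqrt{\log n}$ with probability at least $1-n^{-\ell}$.

\begin{lemma}\label{lem:good}
There are constants $C_0$, $K\geq2$, and $\kappa\in(0,1/2)$ such that the following event $\cG$ has probability $1-O(n^{-3c})$.
\begin{enumerate}[label=(G\arabic*)]
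\item $\norm{A-\bar A}_2\leq C_0\db^{1/2}$, and all degrees are at most $C_0\db$.
\item Every ball of radius $K$ contains at most $K$ atypical nodes. In particular, connected subsets of $\cB$ have at most $K$ nodes.
\item $|\cB|\leq n^{1-\kappa}$.
\item For every small $X$, at most $\db^{1/4}|X|$ nodes outside $X$ have two or more neighbors in $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Property (G1) follows from the result just quoted, the identity $\bar A-\mathbb{E}A=p\,\mathrm{Id}$, and the Chernoff bound.

Let $Z$ be a set of bounded size. If $v\in Z$ is atypical, then for some group $X$ its number of neighbors in $X\setminus Z$ has relative deviation at least $\eps_0/2$ from its mean. These events, for $v\in Z$, are independent of each other and of the edges inside $Z$. For large $n$ each has probability at most $n^{-2\kappa}$, where $\kappa\in(0,1/2)$ does not depend on $|Z|$.

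If (G2) fails, a tree with at most $K(K+1)$ edges contains $K+1$ atypical nodes. The expected number of such trees is at most $n^{1-2\kappa(K+1)+o(1)}$, which is $O(n^{-3c})$ for a large integer $K$. Similarly, $\mathbb{E}\binom{|\cB|}{m}\leq n^{m(1-2\kappa)}$ for fixed $m$. By Markov's inequality, (G3) fails with probability $O(n^{-m\kappa})$, and we take $m$ large.

For (G4), fix a small set $X$ of size $m\geq1$. The number in question is a sum of independent indicators with mean at most $n(pm)^2$. It reaches $h=\db^{1/4}m$ with probability at most
\[
(enp^2m^2/h)^h\leq\exp\left(-\tfrac12(\log n)^{9/10}\db^{1/4}m\right).
\]
Since $9/10+1/4>1$, the sum over all $m$ and the at most $n^m$ choices of $X$ is smaller than any power of $n$.
\end{proof}

Below, $G-u$ is the graph with the node $u$ deleted. The words typical and low always refer to $G$.

\begin{lemma}\label{lem:giant}
On $\cG$, let $G'$ be $G$ or any $G-u$. The largest component of $G'$ contains every node of $G'$ that is not low.
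\end{lemma}

\begin{proof}
Split the nodes of $G'$ into sets $X,Y$ with no edges between them. By (G1),
\[
0=\Ind{X}^TA\Ind{Y}\geq q|X||Y|-C_0(\db|X||Y|)^{1/2},
\]
so $|X||Y|=O(n^2/\db)$. It follows that one component contains all but $O(n/\db)$ nodes. By (G1), any other component $X$ has average degree at most $p|X|+C_0\db^{1/2}=O(\db^{1/2})$.

Suppose that $X$ contains a typical node. By (G2), every node of $X$ is within distance $K$ of a typical node of $X$, and so $|X|\leq(K+1)|X\setminus\cB|$. The average degree of $X$ is then at least $(\db/2-1)/(K+1)$, a contradiction. Thus $X\subset\cB$, so $|X|\leq K$ and all its nodes are low.
\end{proof}

\begin{lemma}\label{lem:expansion}
There is a constant $c_0>0$ such that the following holds on $\cG$. Let $X$ be a set of typical nodes, and let $X'\supset X$ be small with $|X'|\leq\db^{1/2}|X|$. Then each group contains at least $c_0\db|X|$ typical nodes that have a neighbor in $X$ and no other neighbor in $X'$.
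\end{lemma}

\begin{proof}
By (G2), for a suitable $c_0$ every typical node has at least $2c_0\db$ typical neighbors in each group. Let $Y$ consist of $X'$ and the nodes with two or more neighbors in $X'$. By (G4), $|Y|\leq2\db^{1/4}|X'|$. Hence $p|Y|=o(1)$ and $|Y|\leq2\db^{3/4}|X|$, so
\[
\Ind{X}^TA\Ind{Y}\leq p|X||Y|+C_0(\db|X||Y|)^{1/2}=o(\db|X|).
\]
At least $c_0\db|X|$ edges therefore join $X$ to typical nodes of the given group outside $Y$. Their endpoints outside $Y$ are distinct and have the required property.
\end{proof}

\begin{definition}[Traps]
A \emph{trap} is a sequence of distinct unrevealed nodes $v_1,\dots,v_k$ whose incident edges are exactly $v_1v_2,\dots,v_{k-1}v_k$ and $v_kv_{k+1}$, where $v_{k+1}$ is another unrevealed node and is typical. We use three events.
\begin{itemize}
\item $\cT$: the graph contains a trap.
\item $\cN_1$: the set $\cL$ contains no cycle of length less than $k$ and no connected set of $k$ nodes.
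\item $\cN_2$: the set $\cL$ contains no cycle of length less than $k$ and no two disjoint connected sets of $k$ nodes.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:counts}
We have $\mathbb{E}|\cL|\leq n^{1-c+o(1)}$, and $\cN_j$ fails with probability at most $n^{-j\Delta+o(1)}+n^{-3c+o(1)}$ for $j=1,2$. Moreover, $\Prob{\cT}\geq n^{-\Delta+o(1)}$ if $\Delta>0$, and $\Prob{\cT}\to1$ if $\Delta\leq0$.
\end{lemma}

\begin{proof}
A node in a given set of bounded size has at most $\tau$ neighbors outside the set with probability at most $(1+o(1))e^{-\db}(e\db/\tau)^\tau=n^{-c+o(1)}$. These events are independent of each other and of the edges inside the set. This bounds $\mathbb{E}|\cL|$. The expected number of $j$-tuples of disjoint $k$-node trees in $G$ is $n^{j+o(1)}$. The expected number of cycles of a fixed length $m\geq3$ is $n^{o(1)}$. Requiring their nodes to be low costs factors $n^{-jkc+o(1)}$ and $n^{-mc+o(1)}$, which gives the bound for $\cN_j$.

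For a sequence $T=(v_1,\dots,v_k)$, let $E_T$ be the event that it meets the definition of a trap, except that $v_{k+1}$ need not be typical. Given $E_T$, that node is typical with probability $1-o(1)$. The number $Z$ of traps therefore satisfies
\[
\mathbb{E}Z=(1+o(1))\sum_T\Prob{E_T}=(1+o(1))(1-\delta)n\big((1-\delta)\db\big)^ke^{-k\db},
\]
which has order $n^{-\Delta}(\log n)^k$. A trap is a component of the subgraph induced by $\cB$, so distinct traps are disjoint and not adjacent. For disjoint $T,T'$, the events $E_T,E_{T'}$ are independent given that no edge joins $T$ to $T'$, and this condition has probability $1-o(1)$. Hence $\Ex{Z(Z-1)}\leq(1+o(1))(\mathbb{E}Z)^2$, and
\[
\Prob{\cT}\geq\frac{(\mathbb{E}Z)^2}{\Ex{Z^2}}\geq\frac{\mathbb{E}Z}{1+(1+o(1))\mathbb{E}Z}.\qedhere
\]
\end{proof}

\subsection{Eigenvalue bounds}
%========================================
In this subsection and the next, we fix $i$ and write $\phi=\phi_i$. For $G'=G$ or $G'=G-u$, let $A',D',d'$ denote its adjacency matrix and degrees, with $d'(u)=0$ for a deleted node. Let $\Omega'$ be its largest component with $\R_i$ removed. The killed transition matrix of $G'$ is similar to the symmetric matrix
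\[
H'=\big((D')^{-1/2}A'(D')^{-1/2}\big)\big|_{\Omega',\Omega'}.
\]
Let $f'\geq0$ be a principal right eigenvector of the killed transition matrix, chosen as a function of $G'$ and extended by zero. We normalize it by $\sum_vd'(v)f'(v)^2=\db\norm{\phi}_2^2$.

\begin{lemma}\label{lem:gap}
Let $\delta$ be regular. On $\cG\cap\cN_1$, uniformly over $G'$, we have $\lambda(H')=\lambda_1+o(1)$. All other eigenvalues of $H'$ are at most $\max\{\lambda_2,\cos(\pi/(2k-2))\}+o(1)$, and
\begin{equation}\label{eq:l2}
\sum_vd'(v)(f'(v)-\phi(v))^2=O(n\db^{2/3}).
\end{equation}
\end{lemma}

\begin{proof}
Split $\Omega'$ into $\cL'=\Omega'\cap\cL$ and $\cH=\Omega'\setminus\cL$. By Lemma~\ref{lem:giant}, $\cH$ contains all of $\V_i\setminus\cL$ except possibly the deleted node. We treat the three blocks of $H'$ in turn.

On $\cN_1$, the components of $\cL'$ are trees with fewer than $k$ nodes. Each has a leaving edge in $G'$, since it lies in the largest component. By Lemma~\ref{lem:tree}, the $\cL'$ block has eigenvalues at most $\cos(\pi/(2k-2))$.

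Every node has at most $K$ low neighbors. For a vector $z$ on $\cL'$, the Cauchy--Schwarz inequality gives
\[
\sum_{v\in\cH}\frac1{d'(v)}\Big(\sum_{l\in\cL':\,l\sim v}\frac{z(l)}{\sqrt{d'(l)}}\Big)^2\leq\frac{K}{\tau-1}\norm{z}_2^2.
\]
Thus the off-diagonal block has norm $O(\db^{-1/3})$.

Define $\vartheta(v)=(\db/d'(v))^{1/2}$ on $\cH$ and $\vartheta(v)=0$ elsewhere, and let $\Theta=\operatorname{diag}(\vartheta)$. The $\cH$ block, extended by zero, is $\Theta A\Theta/\db$. By (G1),
\[
\norm{\Theta(A-\bar A)\Theta}_2/\db\leq C_0\db^{1/2}/(\tau-1)=O(\db^{-1/6}).
\]
Applying (G1) to the all-ones vector shows that
\begin{equation}\label{eq:degrees}
\sum_v(d'(v)-\db)^2=O(n\db).
\end{equation}
Using \eqref{eq:degrees} for typical nodes and (G3) for the others, we get $\norm{\vartheta-\Ind{\V_i}}_2^2=O(n/\db)$. The entries of $\bar P_i$ are $O(1/n)$, so $\Theta\bar A\Theta/\db$ is within $O(\db^{-1/2})$ of $\bar P_i$ in Frobenius norm. Hence the $\cH$ block is within $O(\db^{-1/6})$ of $\bar P_i$ in operator norm.

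Since $\delta$ is regular, $\lambda_1$ exceeds both $\lambda_2$ and $\cos(\pi/(2k-2))$. We apply Weyl's inequality and the Davis--Kahan theorem, first to the $\cH$ block and then to the off-diagonal perturbation. This gives the eigenvalue claims and
\[
\big\|(D')^{1/2}f'-\db^{1/2}\phi\big\|_2=O\big(\db^{-1/6}(n\db)^{1/2}\big).
\]
Finally, $\|(D')^{1/2}\phi-\db^{1/2}\phi\|_2^2=O(n)$ by \eqref{eq:degrees}, and \eqref{eq:l2} follows.
\end{proof}

\subsection{Entrywise bounds}
%========================================
We use the leave-one-out method of \cite{AFWZ} to control sums over neighbors. A maximum principle on the trees of low nodes replaces the minimum degree assumption.

\begin{lemma}\label{lem:entrywise}
Let $\delta$ be regular. Then \eqref{eq:entrywise} holds on $\cG\cap\cN_1$, outside an event of probability $O(n^{-3c})$.
\end{lemma}

\begin{proof}
Write $f$ for the right eigenvector of $G$ normalized as above, and put $\lambda=\lambda(P_i)$ and $F=\norm{f}_\infty$. Fix $u$, and let primes refer to $G-u$. The set
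\[
E_u=\{v:d'(v)\geq\db/3,\ |f'(v)-\phi(v)|>\db^{-1/12}\}
\]
is independent of the edges at $u$. On $\cG\cap\cN_1$, \eqref{eq:l2} gives $|E_u|\leq n\db^{-1/7}$. Put $h=\db/(\log\db)^{1/2}$. The probability that $|E_u|\leq n\db^{-1/7}$ and $u$ has at least $h$ neighbors in $E_u$ is at most $(2e\db^{6/7}/h)^h$, which is smaller than any power of $n$. We discard these events for all $u$.

By Lemma~\ref{lem:giant}, $\Omega'\subset\Omega_i$. For $v\in\Omega'$, the equation $Af(v)=\lambda d(v)f(v)$ gives
\[
(A'-\lambda D')(f\Ind{\Omega'})(v)=A(u,v)(\lambda f(v)-f(u)).
\]
Consequently, by (G1) and (G2),
\[
\big\|(H'-\lambda)(D')^{1/2}f|_{\Omega'}\big\|_2^2\leq F^2\sum_{v\in\Omega':\,v\sim u}\frac1{d'(v)}=O(F^2).
\]
Let $\xi f'$ be the projection of $f$ onto $f'$ in the inner product weighted by $d'$. By \eqref{eq:l2} for both graphs, $\xi=1+o(1)$. By Lemma~\ref{lem:gap}, $\lambda$ is bounded away from all eigenvalues of $H'$ except the largest. Hence
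\[
\sum_{v\in\Omega'}d'(v)(f(v)-\xi f'(v))^2=O(F^2).
\]
It follows that $|f(v)-\phi(v)|\leq O(F\db^{-1/2})+o(1)$ for every typical neighbor $v$ of $u$ outside $E_u$. (On $\R_i$ both functions vanish.) There are at most $K+h$ other neighbors, and each has $|f(v)-\phi(v)|\leq F+\rho$. Therefore
\begin{equation}\label{eq:row}
\norm{A(f-\phi)}_\infty\leq o(\db)(1+F).
\end{equation}

We now show that $F=O(1)$. At a typical node $v\in\Omega_i$, \eqref{eq:row} gives
\[
f(v)=\frac{Af(v)}{\lambda d(v)}\leq O(1)+o(1)F.
\]
At any $v\in\Omega_i\setminus\cL$, (G2) gives
\begin{equation}\label{eq:notlow}
\lambda f(v)\leq\max_{\V\setminus\cB}f+KF/\tau.
\end{equation}
Thus $F_0:=\max_{\V\setminus\cL}f\leq O(1)+o(1)F$. On a component $T$ of $\cL\cap\Omega_i$ we have $\lambda f\leq P_Tf+F_0$. Take $g$ from Lemma~\ref{lem:tree} and evaluate this inequality where $f/g$ is largest. We get
\[
\Big(\lambda-\cos\frac{\pi}{2k-2}\Big)\max_T\frac fg\leq F_0.
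\]
Hence $F=O(F_0)\leq O(1)+o(1)F$, so $F=O(1)$.

By reversibility, $\mu_i$ is proportional to $Df$. On $\Omega_i$ it therefore equals $Af/(\lambda\norm{Df}_1)$. By \eqref{eq:l2}, \eqref{eq:degrees}, and the Cauchy--Schwarz inequality, $\lambda\norm{Df}_1=(1+o(1))w_n$. Now \eqref{eq:row} gives \eqref{eq:entrywise} on $\Omega_i$. Every other $u\in\V_i$ is low, so $\mu_i(u)=0$ and $A\phi(u)\leq\rho\tau=o(\log n)$.
\end{proof}

\begin{lemma}\label{lem:regularized}
For every $\delta\in(0,1)$, the regularized QSDs satisfy \eqref{eq:entrywise} with probability $1-O(n^{-3c})$.
\end{lemma}

\begin{proof}
We repeat the last two proofs on $\cG$, adding $\tau$ to every degree and taking $\Omega'=\cH$ to be all nodes of $G'$ outside $\R_i$. There is now a single block. The right side of \eqref{eq:degrees} becomes $O(n\db^{4/3})$. The two bounds derived from it in Lemma~\ref{lem:gap} become $O(n\db^{-2/3})$ in place of $O(n/\db)$, and $O(n\db^{1/3})$ in place of $O(n)$. So $H'$ is still within $O(\db^{-1/6})$ of $\bar P_i$, and \eqref{eq:l2} holds. The proof of \eqref{eq:row} and the final normalization are unchanged. Inequality \eqref{eq:notlow} now holds at every node, which gives $F=O(1)$ directly. Neither $\cN_1$ nor regularity is used.
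\end{proof}

\subsection{Localized eigenvectors}
%========================================
On $\cG\cap\cT$, a trap lies in $\Omega_+\cap\Omega_-$ by Lemma~\ref{lem:giant}. By Lemma~\ref{lem:tree} and the monotonicity of the Perron root,
\begin{equation}\label{eq:trap}
\lambda(P_i)\geq\cos(\pi/2k)>\max\{\lambda_*,1/2\}\qquad\text{for both }i.
\end{equation}
We do not need to know which traps carry the QSDs, or whether the two QSDs use the same ones.

\begin{lemma}\label{lem:decay}
There are constants $c_1,C>0$ and $\eta\in(0,1)$ such that the following holds on $\cG\cap\cT$. Every probability vector $\nu$ on $\Omega_i$ with $\nu P_i=\lambda(P_i)\nu$ satisfies
\[
\nu(\cL)\geq c_1\quad\text{and}\quad\nu(\{v:\operatorname{dist}(v,\cL)>j\})\leq C\eta^j\quad\text{for all integers }j\geq0.
\]
\end{lemma}

\begin{proof}
On $\Omega_i$, let $\psi=\phi_i+(\rho/\lambda_*)\Ind{\cB}\geq1$. We have $P_i\phi_i\leq\lambda_*\phi_i$ at typical nodes and $P_i\phi_i\leq\rho$ everywhere, so $P_i\phi_i\leq\lambda_*\psi$. Outside $\cL$, (G2) gives $P_i\Ind{\cB}\leq K/\tau=o(1)$. Fix $\tilde\lambda$ strictly between $\lambda_*$ and $\cos(\pi/2k)$. Then $P_i\psi\leq\tilde\lambda\psi$ outside $\cL$, and so
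\[
\lambda(P_i)\nu(\psi)=\nu(P_i\psi)\leq\tilde\lambda\nu(\psi)+\norm{\psi}_\infty\nu(\cL).
\]
With \eqref{eq:trap}, this proves the first claim. Let $Y$ be the set of nodes at distance more than $j$ from $\cL$. A walk of $j$ steps that ends in $Y$ never visits $\cL$. Hence $\lambda(P_i)^j\nu(Y)=\nu(P_i^j\Ind{Y})\leq\tilde\lambda^j\norm{\psi}_\infty$, which proves the second claim.
\end{proof}

Removing $\R_i$ can cut small pieces off $\Gamma$, and a QSD may put mass on them. We call a component of $\Omega_i$ a \emph{pocket} if it has no typical node. The union of the other components is the \emph{core} $\Omega_i^\circ$. Let
\[
\omega=\max\{\mu_+(\Omega_+^\circ),\mu_-(\Omega_-^\circ)\}.
\]
The next lemma is the main step in the lower bound.

\begin{lemma}\label{lem:levels}
Fix $0<z<\zeta<1$. On $\cG\cap\cT$, suppose that $|\cL|\leq n^{1-\zeta}$ and $\omega>0$. Then there is a sign $j\in\{-1,1\}$ such that each of $\U_+$ and $\U_-$ contains at least $n^{1-z-o(1)}$ nodes $u$ with
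\[
jQ(u)\geq\omega\,n^{z-1-o(1)}.
\]
\end{lemma}

\begin{proof}
Define $f_i(v)=\mu_i(v)/(\omega d(v))$ on $\Omega_i^\circ$, and $f_i=0$ elsewhere. Then $\norm{f_i}_1\leq1$, and $Af_i=\lambda(P_i)Df_i$ on $\Omega_i^\circ$. In particular,
\begin{equation}\label{eq:harnack}
f_i(u)\geq\frac{f_i(v)}{C_0\db}\qquad\text{whenever }u\sim v\text{ and }u\notin\R_i.
\end{equation}
For $t>0$, consider the level sets and their total size,
\[
X_i(t)=\{v\notin\cB:f_i(v)\geq t\},\qquad N(t)=|X_+(t)|+|X_-(t)|\leq2/t.
\]
Put $t_*=n^{z-1}$.

\emph{Step 1: $N(t_*)\geq n^{1-z-o(1)}$.} Choose $i$ with $\mu_i(\Omega_i^\circ)=\omega$. Lemma~\ref{lem:decay} applies to $\nu=Df_i$, so $f_i$ has sum at least $c_1/\tau$ on $\cL$. By (G2), every low node of the core is joined to a typical node by a path of length at most $K$ inside the core. Each typical node is reached from at most $K$ low nodes in this way. By \eqref{eq:harnack}, there is a set of at most $|\cL|$ typical nodes on which $f_i$ has sum at least
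\[
\chi=\frac{c_1}{K\tau(C_0\db)^K}=n^{-o(1)}.
\]
Values below $\chi/(2|\cL|)$ contribute at most $\chi/2$, and the other values fall into $O(\log n)$ dyadic intervals. So some $t_1\geq\chi/(2|\cL|)$ satisfies $t_1|X_i(t_1)|\geq n^{-o(1)}$. Since $z<\zeta$, we have $t_*\leq t_1\leq1$.

For $t\geq t_*$, the set $X_i(t)$ is small. Lemma~\ref{lem:expansion}, with $X'=X=X_i(t)$ and the group $\U_+$, combines with \eqref{eq:harnack} to give
\[
|X_i(t/(C_0\db))|\geq c_0\db\,|X_i(t)|.
\]
Dividing $t$ by $C_0\db$ thus reduces $t|X_i(t)|$ by at most a constant factor. Starting from $t_1$, we reach $[t_*,C_0\db t_*)$ in $O(\log n/\log\log n)$ steps. The total loss is a factor $n^{o(1)}$, which proves the claim.

\emph{Step 2: choice of a level.} Let $t_0$ maximize $t^{11/10}N(t)$ on $(0,t_*]$. The maximum exists because $N$ is a bounded, nonincreasing, left-continuous step function. By Step 1,
\[
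2t_0^{1/10}\geq t_0^{11/10}N(t_0)\geq t_*^{1/10}n^{-o(1)}.
\]
Hence $t_0=n^{z-1-o(1)}$ and $N(t_0)=n^{1-z+o(1)}$. By maximality,
\begin{equation}\label{eq:regular}
N(t)\leq N(t_0)(t_0/t)^{11/10}\qquad\text{for }0<t\leq t_0.
\end{equation}
By symmetry, we may assume that $|X_-(t_0)|\geq N(t_0)/2$. Put $h=t_0/(C_0\db)$ and $h'=h\db^{-1/4}$. Let $X$ be the set of typical nodes of $\R_+$ that have a neighbor in $X_-(t_0)$. By Lemma~\ref{lem:expansion} and \eqref{eq:harnack},
\begin{equation}\label{eq:X}
\tfrac12c_0\db N(t_0)\leq|X|\leq C_0\db N(t_0),\qquad f_-\geq h\text{ on }X,\qquad f_+=0\text{ on }X.
\end{equation}

\emph{Step 3: the neighbors of $X$.} Let $X'$ be the union of $X$, $X_+(h')$, and the atypical nodes within distance two of $X$. By (G2), \eqref{eq:regular}, and \eqref{eq:X},
\[
|X'|\leq(K+1)|X|+N(t_0)(C_0\db^{5/4})^{11/10}=O(\db^{3/8}|X|).
\]
This is at most $n^{1-z+o(1)}$, so Lemma~\ref{lem:expansion} applies to $X\subset X'$. It gives sets $Y_\pm\subset\U_\pm$, each with at least $c_0\db|X|$ typical nodes. Every $u\in Y_\pm$ has one neighbor in $X$, and all its other neighbors are typical and have $f_+<h'$. Let $g$ equal $f_+$ at the typical nodes where $f_+<h'$, and zero elsewhere. Then
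\[
Af_-(u)\geq h\quad\text{and}\quad Af_+(u)=Ag(u)\qquad\text{for }u\in Y_\pm.
\]
By \eqref{eq:regular} and \eqref{eq:X},
\[
\norm{g}_2^2\leq\int_0^{h'}2tN(t)\,dt=O\big(N(t_0)\,t_0^{11/10}(h')^{9/10}\big)=O\big(\db^{-1/8}h^2|X|\big).
\]
Also $\bar Ag\leq p\norm{g}_1\leq p\leq h/8$ everywhere. By (G1), the number of nodes with $Ag>h/4$ is therefore at most
\[
64h^{-2}\norm{(A-\bar A)g}_2^2=O(\db^{7/8}|X|).
\]
After removing these nodes, each $Y_\pm$ still has at least $N(t_0)$ elements. They lie in both cores, so by \eqref{eq:trap} they satisfy
\[
Q(u)=\omega\left(\frac{Af_-(u)}{\lambda(P_-)}-\frac{Af_+(u)}{\lambda(P_+)}\right)\geq\frac{\omega h}{2}=\omega\,n^{z-1-o(1)}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:weights}
Fix $0<x<y$, and consider the statement
\begin{equation}\label{eq:weights}
r(\hat\sigma_{w,s})\geq n^{-y}\qquad\text{whenever }|s|\leq1\text{ and }|w|\omega\geq n^{1-x}.
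\end{equation}
\begin{enumerate}[label=(\roman*)]
\item If $0<\Delta\leq J$ and $y<\kappa$, then with probability at least $n^{-\Delta+o(1)}$, we have $\omega=1$ and \eqref{eq:weights} holds.
\item If $\Delta\leq0$ and $y<J$, then with high probability \eqref{eq:weights} holds, and $|Q|$ has sum at most $2\omega$ outside a set of $O(n^{1-J})$ nodes.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that \eqref{eq:weights} holds on $\cG\cap\cT\cap\{|\cL|\leq n^{1-\zeta}\}$ for any fixed $\zeta\in(y,1)$. It is vacuous if $\omega=0$. Otherwise, apply Lemma~\ref{lem:levels} with $z\in(x,y)$. At the nodes it provides,
\[
|wQ(u)|\geq n^{z-x-o(1)}>C_0\db\geq|sS(u)|.
\]
All these nodes receive the same label, so those in one of the two communities are all wrong. This gives $r\geq n^{-z-o(1)}\geq n^{-y}$.

For (i), Lemmas~\ref{lem:good} and~\ref{lem:counts} and the inequalities $0<\Delta<c$ show that $\cG\cap\cT\cap\cN_2$ has probability at least $n^{-\Delta+o(1)}$. On this event, (G3) lets us take $\zeta=\kappa$. The trap lies in both cores. By $\cN_2$, the low nodes of any pocket therefore induce trees with fewer than $k$ nodes, each with a leaving edge. A pocket has at most $K$ nodes, and an entry of $D^{-1/2}AD^{-1/2}$ that involves a node outside $\cL$ is at most $\tau^{-1/2}$. By Lemma~\ref{lem:tree} and \eqref{eq:trap}, the largest eigenvalue of a pocket is at most $\cos(\pi/(2k-2))+o(1)<\lambda(P_i)$. So $\mu_i$ vanishes on all pockets, and $\omega=1$.

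For (ii), note that $J<c\leq1/2$. By Lemmas~\ref{lem:good} and~\ref{lem:counts}, with high probability $\cG\cap\cT$ holds and $|\cL|\leq n^{1-J}$, so we take $\zeta=J$. On a pocket without low nodes, the row sums of $P_i$ are at most $K/\tau$, and so $\mu_i$ vanishes there. The other pockets of $\Omega_+$ and $\Omega_-$ contain at most $2K|\cL|$ nodes in total. Outside them, $\mu_++\mu_-$ has mass at most $2\omega$.
\end{proof}

\subsection{Bounding binomial differences}
%========================================
The upper bound in the last lemma is the Chernoff bound of \cite{FN}. We also need the matching lower bound.

\begin{lemma}\label{lem:binomial}
Fix $(\alpha,\beta)\neq(0,0)$, and let $\eps_n\to0$ be a sequence of either sign. For $u\in\U$,
\[
\Prob{\sigma(u)(\alpha S_\U(u)+\beta S(u))\leq\eps_n\log n}=n^{-I(\alpha,\beta)+o(1)}.
\]
Moreover, $I(\alpha,\beta)\leq J$, $I(\alpha,\alpha)=J$ for $\alpha>0$, and $I(0,1)=\delta J$.
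\end{lemma}

\begin{proof}
The random variable is a sum of independent terms. Its log moment generating function, divided by $\log n$, converges to
\[
\Lambda(\theta)=\tfrac12\left((1-\delta)(ae^{\theta\alpha}+be^{-\theta\alpha})+\delta(ae^{\theta\beta}+be^{-\theta\beta})-a-b\right).
\]
This function is finite and smooth on $\mathbb{R}$. By the G\"artner--Ellis theorem~\cite[Theorem 2.3.6]{DZ}, the variable divided by $\log n$ satisfies a large deviation principle with speed $\log n$, whose rate function is the Legendre transform $\Lambda^*$. Since $\Lambda'$ takes every real value, $\Lambda^*$ is finite and continuous. The exponent is therefore
\[
\inf_{t\leq0}\Lambda^*(t)=\sup_{\theta\geq0}(-\Lambda(-\theta))=I(\alpha,\beta).
\]
The remaining claims follow from $ae^{-t}+be^t\geq2\sqrt{ab}$, with equality at $t=\frac12\log(a/b)$.
\end{proof}

\section{Examples and Discussion}\label{sec:discussion}
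%========================================
Table~\ref{tab:examples} evaluates the thresholds for $a/b=4$, the ratio used in the simulations of \cite{FN}. All four values of $\delta$ are regular. In each row, the optimal exponent persists far below connectivity, which occurs at $a+b=2$, and is then lost over a short interval.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$\delta$ & $\lambda_1$ & $k$ & $r(\hat\sigma_M)\to1$ & $\hat\sigma_M$ has exponent $J$\\
\hline
0.01 & 0.9950 & 16 & $a+b\leq1/8$ & $a+b\geq10/79$\\
0.1 & 0.9539 & 6 & $a+b\leq1/3$ & $a+b\geq10/29$\\
0.2 & 0.9160 & 4 & $a+b\leq1/2$ & $a+b\geq10/19$\\
0.5 & 0.8449 & 3 & $a+b\leq2/3$ & $a+b\geq5/7$\\
\hline
\end{tabular}
\caption{Thresholds for the mixed estimator when $a/b=4$.}
\label{tab:examples}
\end{table}

The required degree grows with the number of labels. More labels make the bulk harder to survive in, so shorter and more common paths become traps. For example, take $a=0.4$ and $b=0.1$. With $10\%$ of the labels revealed, the mixed estimator has the optimal error rate $n^{-1/20+o(1)}$. With $20\%$ revealed, its error rate tends to one. In general, $1-\lambda_1=\delta/2+O(\delta^2)$, so the critical value $1/k$ of $\db/\log n$ is asymptotic to $2\sqrt\delta/\pi$ as $\delta\to0$. These statements are asymptotic in $n$, and we make no claim about the graph sizes at which they become visible.

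Several questions remain open. We have not treated the values of $\delta$ at which a pendant path and the bulk have the same limiting survival rate. For $\Delta\leq0$, we showed that the expected error of $\hat\sigma_Q$ is $n^{-o(1)}$, but not whether it tends to zero. Finally, Theorem~\ref{th:class} concerns linear combinations of $Q$ and $S$, which is the class introduced in \cite{FN}. It does not cover nonlinear rules based on the two QSDs.

\end{document}
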